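\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{cond}{Condition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dis}{dist}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Eb}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cb}{\mathbb C}
\newcommand{\Nb}{\mathbb N}
\newcommand{\1}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

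\title{When Is the Average Mean Mark\\ of a Marked Point Process a Mean?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For a non-ergodic marked point process, Malinowski, Schlather and Zhang proposed to compute the second-order mean mark over a range of distances within each ergodicity class and then to average over the classes. We ask whether this statistic behaves like a mean when two ranges are pooled. For an arbitrary mixing distribution, we prove that the pooled value always lies between the two separate values if and only if the statistic is a quasi-arithmetic mean of its pointwise values. With countably many classes, this confines the pair distance distributions that carry an interaction to a single line. We also determine when the statistic is a quotient of measures, what it reveals about the classes, and when their interactions cancel. In the log-Gaussian model of preferential sampling with a random positive preference parameter, pooling is free of reversals exactly when the parameter is constant or uniformly distributed.
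\end{abstract}

\section{Introduction}

Dependence between the marks and the locations of a marked point process (MPP) is commonly examined through the mean mark of a point that has another point at a given distance \cite{SRD}. In practice the distance is replaced by a range $I$ of distances. The resulting second-order mean mark is a quotient of two moment measures of $I$. If the process is not ergodic, this quotient favors the ergodicity classes that contain many pairs of points. Malinowski, Schlather and Zhang \cite{MSZ} therefore introduced the \emph{average mean mark}
\begin{align}
\tmu(I)=\Eb\,\mu_Q(I), \label{eq:def}
\end{align}
where $Q$ is the random ergodicity class and $\mu_Q(I)$ is the second-order mean mark within that class. For a fixed $I$, this is one of their \emph{intrinsically weighted means}: each point receives a weight inversely proportional to the intensity, in its class, of pairs with a distance in $I$. These weights depend on $I$, whereas interactions are detected by comparing different ranges.

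As an introductory example, take two equally frequent types of forest and two ranges of distances, near and far. In the first type, $90\%$ of the pairs of trees in these ranges are near, and the mean heights are $20$ for near and $10$ for far pairs. In the second type, near and far exchange their roles. The average mean mark is $15$ on each range, but $19$ on their union. We call this a \emph{reversal}, by analogy with Simpson's paradox \cite{Simpson}. No weighted mean with fixed weights behaves in this way.

We ask for which processes $\tmu$ is free of reversals. This is a weak requirement, consisting of inequalities only, and one might expect it to hold whenever the classes are sufficiently alike. It turns out to be very restrictive. Our results, which need no assumption on the number of classes, are as follows.

\begin{itemize}
\item \emph{Reversals.} A non-constant $\tmu$ is free of reversals if and only if it is a quasi-arithmetic mean
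\begin{align}
\tmu(I)=\psi\left(\frac{\int_I\psi^{-1}(\bar m(r))\,b(r)\,dr}{\int_I b(r)\,dr}\right) \label{eq:qa}
\end{align}
of its pointwise version $\bar m$, with a positive density $b$ and a continuous, strictly increasing function $\psi$ (Theorem~\ref{thm:main}). For instance, two classes that share the same continuous, non-constant mean mark function always produce a reversal unless their pair correlation functions are proportional.
\item \emph{Information about the classes.} The interactions define a vector field on the space of pair distance distributions. Up to an additive constant, knowing $\tmu$ is the same as knowing the divergence of this field (Theorem~\ref{thm:ident}). Interactions attached to countably many different pair distance distributions can never cancel. In general, they cancel exactly when their flow preserves the mixing distribution (Theorem~\ref{thm:flat}).
\item \emph{Preferential sampling.} If a Gaussian field $Y$ is sampled with intensity $\exp(\beta Y)$, where $\beta>0$ varies between realizations, then $\tmu$ is free of reversals if and only if $\beta$ is constant or uniformly distributed (Theorem~\ref{thm:uniform}).
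\end{itemize}

It is observed in \cite{MSZ} that the pointwise average mean mark need not be the density of one ordinary moment measure with respect to the other. Whether another pair of measures would do, and whether reversals occur, is not considered there. The closest results known to us come from decision theory, where the absence of reversals is called the averaging axiom. Bolker \cite{Bolker} showed that a continuous set function is ordered like a quotient of measures if it satisfies strict averaging and a second axiom, impartiality. Broome \cite{Broome} used such representations to show that finitely many quotients can be aggregated coherently only if their denominators agree, apart from degenerate cases. Averaging alone yields a quotient for vector-valued functions whose range is not contained in a line \cite{BGSS,HO}, but not for real-valued functions; see \cite{Dekel} and \cite[Example~3]{HO}. In fractional programming, the related question of pseudoconvexity has been treated for sums of two quotients \cite{CMS}. Theorem~\ref{thm:main} covers every mixture of real-valued quotients and shows that, for these, averaging alone gives Bolker's conclusion.

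Section~\ref{sec:setup} fixes the notation and replaces ranges by kernels. Section~\ref{sec:ident} describes what $\tmu$ determines, and Section~\ref{sec:rev} contains the results on reversals. Section~\ref{sec:cox} applies them to log-Gaussian Cox processes, and a discussion follows. The longer proofs are collected in the appendices.

\section{Average mean marks and pooling of distance ranges}\label{sec:setup}

Let $\Phi$ be a stationary simple MPP on $\R^d$ with real marks; see \cite{DVJ} for the general theory. We fix a measurable function $f:\R^2\to\R$ and a bounded open interval $J\subset(0,\infty)$ of distances. A \emph{range} is a Borel set $I\subset J$ of positive Lebesgue measure. With $Q$ the random ergodic law in the ergodic decomposition of $\Phi$, put
\begin{align}
\alpha_{f,Q}(I)=\Eb\Biggl[\,\sum^{\neq}_{(t_1,y_1),(t_2,y_2)\in\Phi}
f(y_1,y_2)\,\1_{[0,1]^d}(t_1)\,\1_I(\|t_2-t_1\|)\Biggm|Q\Biggr], \label{eq:alpha}
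\end{align}
and write $\alpha_Q$ if $f\equiv1$. Then $\mu_Q(I)=\alpha_{f,Q}(I)/\alpha_Q(I)$, and \eqref{eq:def} is the statistic denoted by $\tmu_f^{(2)}(I)$ in \cite{MSZ}. An \emph{intrinsically weighted mean} is the analogous quotient without the conditioning on $Q$, with each summand multiplied by a weight $z(t_1)\ge0$. The weights form a second, jointly stationary mark, and we require the two weighted measures to be finite on $J$.

The following condition is assumed throughout.

\begin{cond}\label{cond}
Almost surely, $\alpha_Q$ has a density $\rho_Q\in L^1(J)$ that is positive almost everywhere, $\alpha_{|f|,Q}(J)$ is finite, and $\alpha_{f,Q}$ has the density $m_Q\rho_Q$. Moreover, $\Eb\|m_Q\|_\infty<\infty$.
\end{cond}

We take jointly measurable versions of the densities and put $\bar m(r)=\Eb\, m_Q(r)$.

\begin{defn}
Two disjoint ranges $I,I'$ form a \emph{reversal} if $\tmu(I\cup I')$ lies outside the closed interval with endpoints $\tmu(I)$ and $\tmu(I')$.
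\end{defn}

Write $L^1$ and $L^\infty$ for the real spaces over $J$, and $\ip gp=\int_Jgp$. Let $\cP\subset L^1$ be the set of almost everywhere positive probability densities. The \emph{profile} of a class is its distribution of pair distances, $p_Q=\rho_Q/\alpha_Q(J)\in\cP$. Let $\pi$ be the law of $p_Q$, and define the $L^1$-valued conditional expectation
\begin{align}
u(p)=\Eb\bigl[(m_Q-\mu_Q(J))\,p_Q\bigm|p_Q=p\bigr]. \label{eq:u}
\end{align}
We say that a profile $p$ \emph{interacts} if $u(p)\neq0$. If only one class has the profile $p$, this means that its mean mark function $m_Q$ is not constant. Classes that share a profile enter $\tmu$ only through the average of their mean mark functions.

\begin{defn}
A \emph{system} is a pair $(\pi,u)$ of a probability measure on $\cP$ and a Borel map $u:\cP\to L^1$ such that $\ip1{u(p)}=0$ and $|u(p)|\le c(p)\,p$, where $M=\int c\,d\pi<\infty$. A \emph{kernel} is a function $g\in L^\infty\setminus\{0\}$ with $g\ge0$. The \emph{transform} of the system is the function
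\begin{align}
F(g)=\int\frac{\ip g{u(p)}}{\ip gp}\,\pi(dp) \label{eq:F}
\end{align}
on kernels. Put $G=\{g\in L^\infty:\essinf g>0\}$. We call $F$ \emph{averaging} if, for all $g,h\in G$, the value $F(g+h)$ lies in the closed interval with endpoints $F(g)$ and $F(h)$.
\end{defn}

A transform satisfies $|F|\le M$, $F(1)=0$ and $F(tg)=F(g)$ for $t>0$. The pair obtained from $\Phi$ is a system with $c(p)=2\,\Eb[\|m_Q\|_\infty\mid p_Q=p]$, and
\begin{align}
\tmu(I)=\tmu(J)+F(\1_I). \label{eq:muF}
\end{align}

\begin{lem}\label{lem:kernels}
\begin{enumerate}[(a)]
\item If kernels $g_n$ converge weak$^*$ to a kernel $g$, then $F(g_n)\to F(g)$.
\item The values $F(\1_I)$, for finite unions $I$ of intervals, determine $F$.
\item $\tmu$ is free of reversals if and only if $F$ is averaging.
\end{enumerate}
\end{lem}

\begin{proof}
The integrand in \eqref{eq:F} is bounded by $c(p)$, so (a) follows by dominated convergence.

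Let $g,h$ be kernels, scaled by a common factor so that $g+h\le1$. Divide $J$ into $n$ intervals of equal length. In each such interval $B$, place two disjoint intervals of lengths $\int_Bg$ and $\int_Bh$. Their respective unions $I_n$ and $I_n'$ satisfy $\1_{I_n}\to g$ and $\1_{I'_n}\to h$ weak$^*$, as one checks against the uniformly continuous functions, which are dense in $L^1$. Together with (a), this proves (b) and the ``only if'' part of (c). For the converse, apply the averaging property to $\1_I+\varepsilon$ and $\1_{I'}+\varepsilon$ and let $\varepsilon\downarrow0$.
\end{proof}

\begin{rem}\label{rem:finite}
Systems can also be defined when $J$ is a finite set with counting measure. Lemma~\ref{lem:kernels}(a) and the assertions about systems in Theorems~\ref{thm:ident}, \ref{thm:main} and~\ref{thm:plane} hold in that case with the same proofs. This is used in Section~\ref{sec:simple}.
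\end{rem}

\section{What the average mean mark determines}\label{sec:ident}

A \emph{test function} on $L^1$ has the form $\phi(p)=\varphi(\ip{h_1}p,\ldots,\ip{h_k}p)$ with $h_i\in L^\infty$ and $\varphi\in C^1(\R^k)$. Its \emph{flux} is its mean derivative in the direction $u$,
\begin{align*}
\cD(\phi)=\int\sum_{i=1}^k\partial_i\varphi\bigl(\ip{h_1}p,\ldots,\ip{h_k}p\bigr)\,\ip{h_i}{u(p)}\,\pi(dp).
\end{align*}
Thus $-\cD$ is the weak divergence of the vector measure $u\pi$. A Borel set $S\subset\cP$ is called \emph{thin} if its one-dimensional Hausdorff measure in $L^1$ is zero. Every countable set is thin.

\begin{thm}\label{thm:ident}
Two systems $(\pi,u)$ and $(\pi',u')$ have the same transform if and only if they have the same flux. In that case,
\begin{align*}
\int_Su\,d\pi=\int_Su'\,d\pi'\qquad\text{for every thin set }S.
\end{align*}
\end{thm}

In particular, $\tmu$ determines every interacting atom $p$ of $\pi$, together with $\pi(\{p\})u(p)$, regardless of the other classes. The first assertion adapts the moment argument for the Fantappi\`e transform \cite{APS}. The second reflects the fact that divergence-free measures are composed of curves \cite{Smirnov}. We derive it directly, with a cut-off familiar from the theory of Dirichlet forms \cite{BH}.

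\begin{lem}\label{lem:local}
Let $N\subset\R$ be a non-empty compact null set and $\eta_n(x)=\int_0^x(1-n\dis(y,N))_+\,dy$. For every $h\in L^\infty$ and every test function $\chi$,
\begin{align*}
\lim_{n\to\infty}\cD\bigl(\chi\,\eta_n(\ip h\cdot)\bigr)
=\int\chi(p)\,\1_N(\ip hp)\,\ip h{u(p)}\,\pi(dp).
\end{align*}
\end{lem}

\begin{proof}
We have $\eta_n\to0$ uniformly, $0\le\eta_n'\le1$, and $\eta'_n\to\1_N$ pointwise. Apply the product rule and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
For $g\in G$, choose $\varphi\in C^1(\R)$ equal to the logarithm on $[\frac12\essinf g,\infty)$. Then $F(g)=\cD(\varphi(\ip g\cdot))$. By Lemma~\ref{lem:kernels}(a), the flux determines the transform. Conversely, for $h\in L^\infty$ and small $t$,
\begin{align}
F(1+th)=\int\frac{t\ip h{u(p)}}{1+t\ip hp}\,\pi(dp)
=\sum_{n\ge1}\frac{(-1)^{n-1}t^n}{n}\,\cD\bigl(\ip h\cdot^n\bigr). \label{eq:series}
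\end{align}
Powers of linear forms span the polynomials, and polynomials are dense in $C^1$ on any cube. Since $\ip{h_i}p$ is bounded on $\cP$ and $\int\|u\|_1\,d\pi\le M$, the transform determines the flux.

Now let $S$ be compact and thin. For $h\in L^\infty$, the Lipschitz image $N=\{\ip hp:p\in S\}$ is a compact null set. Test functions determine finite signed measures on the separable space $L^1$, because they include the sines and cosines of linear forms. By Lemma~\ref{lem:local}, the flux therefore determines the measure $\1_N(\ip hp)\ip h{u(p)}\pi(dp)$, and hence its value $\ip h{\int_Su\,d\pi}$ on $S$. General thin sets follow by inner regularity of $\pi+\pi'$.
\end{proof}

Every intrinsically weighted mean is a quotient of two absolutely continuous measures, since almost surely no pair distance falls into a given null subset of $J$. The next result shows that $\tmu$ rarely has this form.

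\begin{cor}\label{cor:ratio}
A non-constant $\tmu$ is a quotient of two finite absolutely continuous measures if and only if there is an atom $b$ of $\pi$ such that
\begin{align*}
\tmu(I)=\tmu(J)+\pi(\{b\})\,\frac{\int_Iu(b)}{\int_Ib}\qquad\text{for all ranges }I.
\end{align*}
In that case, $u=0$ almost everywhere on every thin set not containing $b$. Hence a non-constant $\tmu$ cannot be an intrinsically weighted mean unless $\pi$ has exactly one interacting atom.
\end{cor}

\begin{proof}
Such a quotient can be written as $\tmu(J)+\int_Iv/\int_Ib$ with $b\in\cP$, $\int_Jv=0$ and $v\ne0$. Since $|F|\le M$, we have $|v|\le Mb$. Thus $(\delta_b,v\1_{\{b\}})$ is a system, and by Lemma~\ref{lem:kernels}(b) its transform is $F$. Theorem~\ref{thm:ident} gives $v=\pi(\{b\})u(b)$ and the assertion on thin sets. The converse is clear.
\end{proof}

If all classes have the same profile, the weights $z=1/\alpha_Q(J)$ represent $\tmu$ on all ranges simultaneously.

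A constant $\tmu$ would be read as absence of interaction. To see when this reading is correct, note that $u(p)=(m_p-\ip{m_p}p)\,p$, where $m_p$ is the conditional mean of $m_Q$ given $p_Q=p$. So $\dot p=u(p)$ is the replicator equation in which the mean mark at distance $r$ is the fitness of that distance.

\begin{thm}\label{thm:flat}
The function $\tmu$ is constant if and only if there is a random path $(p_t)_{0\le t\le1}$ in $L^1$ such that every $p_t$ has the law $\pi$ and, almost surely,
\begin{align*}
p_t=p_0+\int_0^tu(p_s)\,ds,\qquad0\le t\le1.
\end{align*}
If $\pi$ is carried by a thin set, or by a Borel set on which some linear form $\ip h\cdot$ is injective, this happens only when $u=0$ almost everywhere.
\end{thm}

The proof, given in Appendix~\ref{app:flat}, combines Theorem~\ref{thm:ident} with the superposition principle \cite{AT,ST}. Example~\ref{ex:circle} below shows that complete cancellation does occur.

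\section{Reversals}\label{sec:rev}

\subsection{The general case}

\begin{thm}\label{thm:main}
Let $F\not\equiv0$ be the transform of a system. Then $F$ is averaging if and only if there are $b\in\cP$, a measurable $w:J\to[0,1]$ and a continuous, strictly increasing $\psi:[0,1]\to\R$ such that
\begin{align}
F(g)=\psi\left(\frac{\ip g{wb}}{\ip gb}\right)\qquad\text{for all kernels }g. \label{eq:pencil}
\end{align}
Consequently, a non-constant $\tmu$ is free of reversals if and only if it has the form \eqref{eq:qa}.
\end{thm}

The proof is given in Appendix~\ref{app:main}. Its idea is as follows. The level sets of a non-constant averaging transform are pieces of hyperplanes, and \eqref{eq:pencil} says that these hyperplanes share a subspace of codimension two. Real geometry does not force this, because the hyperplanes are free to meet outside $G$. A transform, however, extends holomorphically to the whole tube $G+iL^\infty$. Without a common subspace, two complex hyperplanes belonging to different levels would meet inside this tube.

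\subsection{Consequences for the ergodicity classes}

For an interacting profile $p$, we call $\spn\{p,u(p)\}$ the \emph{plane} of $p$. It has dimension two, since $\ip1p=1$ and $\ip1{u(p)}=0$. If only the class $Q$ has this profile, the plane is spanned by its two second-order densities $\rho_Q$ and $m_Q\rho_Q$. For a subspace $V\subset L^1$, let $V^\perp\subset L^\infty$ denote its annihilator.

\begin{thm}\label{thm:plane}
Let the transform $F$ of a system be averaging. Put $V=\spn\{b,wb\}$, with $b,w$ from \eqref{eq:pencil}, or $V=\{0\}$ if $F\equiv0$.
\begin{enumerate}[(a)]
\item Every test function that vanishes on $V$ has zero flux.
\item On every thin set, $\pi$-almost every interacting profile has the plane $V$.
\end{enumerate}
In particular, two interacting atoms of $\pi$ with different planes imply a reversal, whatever the remaining classes are.
\end{thm}

\begin{proof}
Let $\Pi$ be a bounded projection of $L^1$ onto $V$, with adjoint $\Pi^*$. For $h\in L^\infty$ we have $h-\Pi^*h\in V^\perp$, so that $F(1+th)=F(1+t\Pi^*h)$ for small $t$. By \eqref{eq:series}, the identity $\cD(\phi)=\cD(\phi\circ\Pi)$ holds for powers of linear forms. It extends to all test functions as in the proof of Theorem~\ref{thm:ident}, and (a) follows.

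For (b), it suffices to consider a compact thin set $S$. Let $h\in L^\infty$, $k\in V^\perp$ and $N=\{\ip hp:p\in S\}$. For every test function $\chi$, the function $\chi\,\ip k\cdot\,\eta_n(\ip h\cdot)$ vanishes on $V$. By (a) and Lemma~\ref{lem:local},
\begin{align*}
\ip kp\,\ip h{u(p)}=0\qquad\text{for almost all }p\in S.
\end{align*}
If $h=k$, then $\chi\,\eta_n(\ip k\cdot)$ itself vanishes on $V$, since $\eta_n(0)=0$. Hence also $\ip k{u(p)}=0$ almost everywhere on $S$. Let $h$ run through a sequence $(h_i)$ that separates the points of $L^1$, and let $k$ run through $(h_i-\Pi^*h_i)$. We find that $p\in V$ and $u(p)\in V$ for almost every interacting $p\in S$.
\end{proof}

\begin{cor}\label{cor:thin}
Let $\pi$ be carried by a thin set. Then $\tmu$ is free of reversals if and only if there are $b\in\cP$ and $v\in L^1$, with $\ip1v=0$ and $v/b$ bounded, such that
\begin{align}
p=b+s(p)\,v,\qquad u(p)=a(p)\,v \label{eq:line}
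\end{align}
for almost all interacting $p$, with real numbers $s(p)$ and $a(p)$, and such that
\begin{align*}
\omega(x)=\int_{\{u\ne0\}}\frac{a(p)\,x}{1+s(p)\,x}\,\pi(dp)
\end{align*}
is monotone on the open interval between $\essinf v/b$ and $\esssup v/b$.
\end{cor}

\begin{proof}
If $u=0$ almost everywhere, both statements hold. Otherwise, absence of reversals gives \eqref{eq:line} by Theorem~\ref{thm:plane}, with $v=(w-\ip wb)b$. Whenever \eqref{eq:line} holds, we have $F(g)=\omega(\ip gv/\ip gb)$, and the argument of $\omega$ runs through the stated interval as $g$ runs through $G$. So $F$ is averaging exactly when $\omega$ is monotone.
\end{proof}

\begin{ex}\label{ex:same}
Consider two classes with different profiles $p_1,p_2$ and the same mean mark function $m$, whose essential range has at least three points. If the two planes were equal, then $p_2=(A+Bm)p_1$ with $B\neq0$, and $mp_2=(A'+B'm)p_1$. So $m$ would satisfy the quadratic equation $m(A+Bm)=A'+B'm$, which is impossible. A reversal therefore exists, however close the two profiles are.
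\end{ex}

\subsection{Ranges made of few intervals}\label{sec:simple}

The ranges constructed in Lemma~\ref{lem:kernels} may have many components. For analytic models, three intervals suffice, regardless of the number of atoms.

\begin{thm}\label{thm:few}
Let $\pi$ be carried by countably many distinct atoms $p_j$. Suppose that $p_j$ and $u_j=u(p_j)$ are real analytic on $J$, with $p_j>0$ everywhere.
\begin{enumerate}[(a)]
\item If some $p_j$ interacts, then $\tmu$ is not constant on unions of two intervals.
\item If there is a reversal, there is one in which $I$ and $I'$ each consist of at most three intervals.
\end{enumerate}
\end{thm}

\begin{proof}
For a finite set $R\subset J$ and $x\in(0,\infty)^R$, put
\begin{align*}
F_R(x)=\sum_j\pi(\{p_j\})\,\frac{\sum_{r\in R}x_ru_j(r)}{\sum_{r\in R}x_rp_j(r)}.
\end{align*}
Let $I=\bigcup_{r\in R}(r-\varepsilon x_r,r)$ and $I'=\bigcup_{r\in R}[r,r+\varepsilon y_r)$. As $\varepsilon\downarrow0$, dominated convergence gives
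\begin{align*}
\bigl(F(\1_I),\,F(\1_{I'}),\,F(\1_{I\cup I'})\bigr)\longrightarrow\bigl(F_R(x),\,F_R(y),\,F_R(x+y)\bigr).
\end{align*}
It is therefore enough to find $R$ such that $F_R$ is not constant, for (a), or not averaging, for (b).

If analytic functions $v_1,\ldots,v_k$ are linearly independent, the analytic function $\det(v_i(r_l))_{i,l\le k}$ does not vanish identically. So for almost every $R$ of a given size, every independent family of at most $|R|$ of the functions $p_j,u_j$ remains independent on $R$. Take such a set with $|R|\ge2$. Then $F_R-F_R(1)$ is the transform of a system on $R$. Its atoms are the normalized restrictions of the $p_j$. They are distinct, they interact exactly when the $p_j$ do, and their planes are the restrictions of the original planes.

With $|R|=2$, Theorem~\ref{thm:ident} proves (a). If two interacting profiles have different planes, these remain different for $|R|=3$, and Theorem~\ref{thm:plane} proves (b). In the remaining case of (b), all interacting profiles have the same plane, and \eqref{eq:line} holds with $b=p_j$ and $v=u_j$ for any interacting $p_j$. Since there is a reversal, $\omega$ fails to be monotone on some compact subinterval of its domain. Let $R$ consist of two points at which the values of $v/b$ strictly enclose this subinterval. Then $F_R$ is not averaging.
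\end{proof}

Single intervals do not suffice in (b). If all $m_Q$ are decreasing, as is possible in Example~\ref{ex:same}, then $\mu_Q(I)\ge\mu_Q(I\cup I')\ge\mu_Q(I')$ in every class whenever $I$ lies to the left of $I'$. Near a critical point of $\bar m$, on the other hand, two adjacent bins are usually enough.

\begin{prop}\label{prop:adjacent}
Suppose that there are finitely many classes, that $\rho_Q>0$ and $m_Q$ are twice continuously differentiable near $r_0\in J$, and that $\bar m'(r_0)=0$. Put $\kappa=\Cov\bigl(m_Q'(r_0),(\log\rho_Q)'(r_0)\bigr)$, $I_-=(r_0-\varepsilon,r_0)$ and $I_+=[r_0,r_0+\varepsilon)$. Then
\begin{align*}
\tmu(I_-\cup I_+)-\tmu(I_\pm)=\tfrac14\kappa\varepsilon^2+o(\varepsilon^2).
\end{align*}
If $\kappa\ne0$, the two bins form a reversal for all small $\varepsilon$.
\end{prop}

\begin{proof}
For each of the three intervals $I$, Taylor expansion gives
\begin{align*}
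\mu_Q(I)=\frac1{|I|}\int_Im_Q+\frac{|I|^2}{12}\,m_Q'(r_0)\,(\log\rho_Q)'(r_0)+o(\varepsilon^2).
\end{align*}
The first term has expectation $\bar m(r_0)+\bar m''(r_0)\varepsilon^2/6+o(\varepsilon^2)$ in all three cases. The second has expectation $\kappa|I|^2/12$.
\end{proof}

\section{Application to preferential sampling}\label{sec:cox}

In this section, $f(y_1,y_2)=y_1$. The Gaussian fields from which the models are built are centered, stationary and isotropic, with continuous paths and with covariances that vanish at infinity. Given their random parameters, the marked log-Gaussian Cox processes \cite{MSW} below are then ergodic.

Let $Y$ be such a field, with a covariance function $C$ that is not constant on $J$. Following Diggle, Menezes and Su \cite{DMS}, we sample $Y$ at the points of a Cox process with intensity $\exp(\beta Y)$ and use the sampled values as marks. We let the preference parameter $\beta>0$ be random and independent of $Y$, with $\Eb\beta<\infty$. The Gaussian moment generating function gives
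\begin{align*}
\rho_\beta(r)=c_d\,r^{d-1}e^{\beta^2(C(0)+C(r))},\qquad m_\beta(r)=\beta\,(C(0)+C(r)),
\end{align*}
where $c_d$ is the surface area of the unit sphere. Thus Condition~\ref{cond} holds, and
\begin{align}
m_\beta\rho_\beta=\tfrac12\,\partial_\beta\rho_\beta,\qquad
\mu_\beta(I)=\tfrac12\,\partial_\beta\log\alpha_\beta(I),\qquad
u(p_\beta)=\tfrac12\,\partial_\beta p_\beta. \label{eq:deriv}
\end{align}

\begin{thm}\label{thm:uniform}
In this model, $\tmu$ is free of reversals if and only if $\beta$ is constant or uniformly distributed on an interval $(\beta_0,\beta_1)$ with $0\le\beta_0<\beta_1$. In the uniform case,
\begin{align}
\tmu(I)=\frac1{2(\beta_1-\beta_0)}\log\frac{\int_I\rho_{\beta_1}}{\int_I\rho_{\beta_0}}. \label{eq:log}
\end{align}
Moreover, $\tmu$ is an intrinsically weighted mean if and only if $\beta$ is constant.
\end{thm}

The proof is given in Appendix~\ref{app:cox}. The uniform case shows that the function $\psi$ in Theorem~\ref{thm:main} cannot be dropped. It also shows that Theorem~\ref{thm:plane}(b) does not extend to arbitrary sets of profiles. All planes are different here, and every non-degenerate discrete approximation of the uniform law produces a reversal.

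\begin{ex}\label{ex:circle}
Let $X_1,X_2$ be independent fields with unit variance and covariances $C_1,C_2$, such that $1,C_1,C_2$ are linearly independent on $J$. Let $\theta$ be an independent, uniformly distributed angle. Put $a_1=2+\cos\theta$ and $a_2=2+\sin\theta$, and let primes denote derivatives in $\theta$. We sample the field $a_1'X_1+a_2'X_2$ with intensity $\exp(a_1X_1+a_2X_2)$. Then
\begin{align*}
\rho_\theta(r)=c_d\,r^{d-1}\exp\sum_{j=1}^2a_j^2\,(1+C_j(r)),\qquad
m_\theta(r)=\sum_{j=1}^2a_ja_j'\,(1+C_j(r)).
\end{align*}
Different angles give different profiles, and no $m_\theta$ is constant. But $m_\theta\rho_\theta=\frac12\partial_\theta\rho_\theta$, so periodicity yields
\begin{align*}
\tmu(I)=\tfrac12\,\Eb\,\partial_\theta\log\alpha_\theta(I)=0,\qquad
\Eb\,\alpha_{f,\theta}(I)=\tfrac12\,\Eb\,\partial_\theta\alpha_\theta(I)=0
\end{align*}
for every range $I$. Every class is preferentially sampled, yet both the average and the classical second-order mean mark vanish identically. The path of Theorem~\ref{thm:flat} is $t\mapsto p_{\theta+t/2}$.
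\end{ex}

\section{Discussion}

The average mean mark has a clear interpretation on each single range of distances. As a function of the range, it is a mean only in the exceptional cases of Theorem~\ref{thm:main}. Its value on a wide bin can lie outside its values on the parts of that bin, and by Proposition~\ref{prop:adjacent} this should be expected near the peaks and troughs of the curve. These are properties of the population quantity, so more data do not remove them. We have not studied how many realizations are needed to detect a reversal, and the reversals can be small.

The same dependence on the range makes $\tmu$ informative. The alternative statistic $\int_I\bar m\,\bar p/\int_I\bar p$, with $\bar p=\Eb\, p_Q$, has no reversals and agrees with the classical mean mark for ergodic processes. However, opposite interactions in two classes can cancel in it completely. In $\tmu$, interactions attached to different profiles cannot cancel as long as the mixture is countable. Which statistic is preferable depends on whether the aim is to pool bins coherently or to detect interactions that differ between realizations.

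\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A monotone function of a quotient of linear forms with positive denominator is averaging. For the converse, let $F\not\equiv0$ be averaging. By Lemma~\ref{lem:kernels}(a), $F$ is not constant on $G$.

Extend $\ip\cdot\cdot$ bilinearly to complex functions, and let $\cT=G+iL^\infty$, an open convex set. For $g\in\cT$ and $p\in\cP$ we have $|\ip gp|\ge\essinf\re g$. Since $\int\|u\|_1\,d\pi\le M$, formula \eqref{eq:F} defines a holomorphic function on $\cT$. Its derivative in the direction $h$ is $\ip h{\nabla F(g)}$, where
\begin{align*}
\nabla F(g)=\int\left(\frac{u(p)}{\ip gp}-\frac{\ip g{u(p)}}{\ip gp^2}\,p\right)\pi(dp)
\end{align*}
is holomorphic with values in $L^1+iL^1$. It is real on $G$ and satisfies $\ip g{\nabla F(g)}=0$.

\medskip\noindent
\emph{Step 1: real level sets.} We claim that
\begin{align}
g,\ g+h\in G,\quad\nabla F(g)\ne0,\quad\ip h{\nabla F(g)}=0
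\quad\Longrightarrow\quad F(g+h)=F(g). \label{eq:flat}
\end{align}
This is a standard property of pseudolinear functions \cite{CC}, and we recall the argument. Suppose that $g+k\in G$ and $\ip k{\nabla F(g)}>0$. For small $t>0$, the value of $F$ at $g+tk=(1-t)g+t(g+k)$ exceeds $F(g)$ and lies between $F(g)$ and $F(g+k)$. Hence $F(g+k)>F(g)$. The same holds with both inequalities reversed. Approximating $h$ by vectors $k$ of either kind gives \eqref{eq:flat}.

\medskip\noindent
\emph{Step 2: complex level sets.} Choose $g_0\in G$ and $e\in L^\infty$ with $\ip e{\nabla F(g_0)}\neq0$. For complex $s$, put
\begin{align*}
g_s=g_0+se,\qquad\gamma_s=\frac{\nabla F(g_s)}{\ip e{\nabla F(g_s)}}.
\end{align*}
Let $U\subset\Cb$ be a disc around $0$ so small that, on $U$, the numbers $\essinf\re g_s$ are positive and bounded away from zero, $\gamma_s$ is holomorphic and bounded, and $s\mapsto F(g_s)$ is injective. We have
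\begin{align}
\ip e{\gamma_s}=1,\qquad\ip{g_s}{\gamma_s}=0,\qquad\ip{g_0}{\gamma_s}=-s. \label{eq:gamma}
\end{align}
We show that $F$ takes the constant value $F(g_s)$ on the convex set
\begin{align*}
H_s=\{g\in\cT:\ip g{\gamma_s}=0\},\qquad s\in U.
\end{align*}
Fix $h_1,h_2\in L^\infty$ and write $k=a_1h_1+a_2h_2$. The function
\begin{align*}
(s,a_1,a_2)\longmapsto F\bigl(g_s+k-\ip k{\gamma_s}e\bigr)-F(g_s)
\end{align*}
is holomorphic on the product of $U$ and a small bidisc around the origin. It vanishes at all real points by \eqref{eq:flat}, so it vanishes identically. Given $g\in H_s$, take $h_1+ih_2=g-g_s$ and $(a_1,a_2)=(t,it)$. We obtain $F(g_s+t(g-g_s))=F(g_s)$ for small real $t$. The segment from $g_s$ to $g$ lies in $\cT$, so the identity extends analytically to $t=1$.

Since $s\mapsto F(g_s)$ is injective, the sets $H_s$, $s\in U$, are pairwise disjoint.

\medskip\noindent
\emph{Step 3: reduction to two variables.} Fix a non-real $\zeta\in U$ and put $V=\spn\{\re\gamma_\zeta,\im\gamma_\zeta\}\subset L^1$. By \eqref{eq:gamma}, the real-linear map $h\mapsto\ip h{\gamma_\zeta}$ on $L^\infty$ takes the values $1$ and $-\zeta$. Hence $V$ has dimension two.

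Suppose that $\gamma_s\notin V$ for some real $s\in U$. The three real functions $\gamma_s$, $\re\gamma_\zeta$ and $\im\gamma_\zeta$ are then linearly independent. So there is a real $h\in L^\infty$ with
\begin{align*}
\ip h{\gamma_s}=0,\qquad\ip h{\gamma_\zeta}=i\,\ip{g_s}{\gamma_\zeta}.
\end{align*}
The point $g_s+ih$ belongs to $\cT$, however large $h$ is. It lies in both $H_s$ and $H_\zeta$, which contradicts Step~2. Thus $\gamma_s\in V$ for all real $s\in U$.

If $g\in G$ is close enough to $g_0$, the function $s\mapsto\ip g{\gamma_s}=\ip{g-g_0}{\gamma_s}-s$ changes sign on $U\cap\R$. Hence $g\in H_s$ for some real $s$. For $h\in V^\perp$ and small $t$, also $g+th\in H_s$, so that $\ip h{\nabla F(g)}=0$. This equation extends to all $g\in\cT$ by the identity theorem, applied on the convex slices $\cT\cap(g_0+\Cb h_1+\Cb h_2)$ with real $h_1,h_2$.

Let $b_0,b_1$ be a basis of $V$ and put $Ag=(\ip g{b_0},\ip g{b_1})$. The map $A:L^\infty\to\R^2$ is onto, so $K=A(G)$ is an open convex cone. Since $\cT$ is convex and $F$ has zero derivative along $V^\perp+iV^\perp$, we can write
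\begin{align*}
F(g)=\Psi(Ag),\qquad g\in\cT.
\end{align*}
The function $\Psi$ is homogeneous of degree zero. It is holomorphic on $K+i\R^2$, because $A$ has a linear right inverse.

\medskip\noindent
\emph{Step 4: the cone $K$ contains no line.} Suppose that $K$ contains a line with direction $Ah\ne0$. Then $K+\R Ah=K$. For fixed $g\in G$, the function $z\mapsto\Psi(Ag+zAh)$ is therefore entire. For each real $x$, there is $g'\in G$ with $Ag'=\frac12Ag+xAh$. With $k=\frac12g+g'$ we get, for real $y$,
\begin{align*}
|\Psi(Ag+(x+iy)Ah)|=|F(k+iyh)|
&\le\int c(p)\,\frac{\ip kp+|y|\,\|h\|_\infty}{\ip kp}\,\pi(dp)\\
&\le M\left(1+\frac{2\,|y|\,\|h\|_\infty}{\essinf g}\right).
\end{align*}
By Liouville's theorem this entire function is affine. It is bounded on $\R$, so it is constant. The gradient of $\Psi$ at any $\xi\in K$ is thus orthogonal to $Ah$ and, by homogeneity, to $\xi$. It vanishes on a dense subset of $K$, which makes $F$ constant on $G$. This is a contradiction.

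\medskip\noindent
\emph{Step 5: the representation.} An open convex cone in $\R^2$ that contains no line is a linear image of the open quadrant. We may therefore choose the basis so that $K=(0,\infty)^2$. Then $b_0,b_1\ge0$, and we scale them so that $b=b_0+b_1$ has integral one. If $b$ vanished on a set $B$ of positive measure, then $F(g)=F(\1_B+\varepsilon g)\to F(\1_B)$ as $\varepsilon\downarrow0$ for every $g\in G$, and $F$ would be constant. So $b\in\cP$.

Put $w=b_1/b$ and $\psi(x)=\Psi(1-x,x)$ for $0<x<1$. Then \eqref{eq:pencil} holds on $G$. The averaging property makes $F$ monotone on every segment in $G$, and every segment in $K$ is the image of such a segment. Hence $\psi$ is monotone. As it is analytic and not constant, it is strictly monotone, and we may assume it increasing by exchanging $b_0$ and $b_1$. It is bounded, so it extends continuously to $[0,1]$. By Lemma~\ref{lem:kernels}(a), \eqref{eq:pencil} holds for all kernels.

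Finally, consider the system of $\Phi$ and absorb the constant $\tmu(J)$ into $\psi$. By Lemma~\ref{lem:kernels}(c), a non-constant $\tmu$ without reversals satisfies $\tmu(I)=\psi(\int_Iwb/\int_Ib)$. Take $I=(r-1/n,r+1/n)$ and let $n\to\infty$. Lebesgue's differentiation theorem, Fubini's theorem and dominated convergence give $\bar m(r)=\psi(w(r))$ for almost all $r$. This proves \eqref{eq:qa}. Conversely, \eqref{eq:qa} clearly excludes reversals. \qed

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

We use the time-independent case of the superposition principle in $\R^{\Nb}$.

\begin{thm}[{\cite[Theorem~7.1]{AT}}]\label{thm:super}
Let $\nu$ be a Borel probability measure on $\R^{\Nb}$ and let $v:\R^{\Nb}\to\R^{\Nb}$ be Borel, with $\nu$-integrable coordinates $v_i$. Suppose that $\int\sum_iv_i\,\partial_i\varphi\,d\nu=0$ for every bounded $C^1$ function $\varphi$ of finitely many coordinates with bounded derivatives. Then there is a random path $(\xi_t)_{0\le t\le1}$ with absolutely continuous coordinates such that every $\xi_t$ has the law $\nu$ and, almost surely, $\dot\xi_t=v(\xi_t)$ for almost all $t$.
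\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
By Lemma~\ref{lem:kernels}(b) and Theorem~\ref{thm:ident}, $\tmu$ is constant if and only if $\cD=0$. If the path exists, the chain rule and Fubini's theorem give $\cD(\phi)=\Eb\,\phi(p_1)-\Eb\,\phi(p_0)=0$ for every test function.

Conversely, let $\cD=0$. Choose a sequence $(h_i)$ in $L^\infty$ that separates the points of $L^1$, and put $\iota(p)=(\ip{h_i}p)_i$. The map $\iota$ is continuous and injective, so it is a Borel isomorphism of $\cP$ onto the Borel set $\iota(\cP)$. Apply Theorem~\ref{thm:super} to the image $\nu$ of $\pi$, with $v=\iota\circ u\circ\iota^{-1}$ on $\iota(\cP)$ and $v=0$ elsewhere. Almost surely, $q_t=\iota^{-1}(\xi_t)\in\cP$ is defined for $t=0$ and for almost all $t$. Moreover, $\Eb\int_0^1\|u(q_t)\|_1\,dt\le M$. The path $p_t=q_0+\int_0^tu(q_s)\,ds$ satisfies $\iota(p_t)=\xi_t$ for all $t$. Hence $p_t=q_t$ whenever $q_t$ is defined, and $(p_t)$ has the required properties.

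The assertion on thin sets follows from Theorem~\ref{thm:ident}. Suppose finally that $\ip h\cdot$ is injective on a Borel set of full measure. The equations $\cD(\varphi(\ip h\cdot))=0$ say that the image of the signed measure $\ip h{u(p)}\pi(dp)$ under this injective map vanishes. So $\ip h{u(p)}=0$ almost everywhere. For $k\in L^\infty$, the equations $\cD(\varphi(\ip h\cdot)\ip k\cdot)=0$ now reduce to
\begin{align*}
\int\varphi(\ip hp)\,\ip k{u(p)}\,\pi(dp)=0.
\end{align*}
In the same way, $\ip k{u(p)}=0$ almost everywhere. Taking $k=h_1,h_2,\ldots$ gives $u=0$ almost everywhere.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:cox}

A constant $\beta$ gives an ordinary mean mark. For uniform $\beta$, integrating \eqref{eq:deriv} gives \eqref{eq:log}, which is a monotone function of a quotient of measures. Neither case has a reversal.

Conversely, suppose that there is no reversal, and let $V$ be the space of Theorem~\ref{thm:plane}. The continuous function $C$ takes an interval of values on $J$. Hence the functions $e^{\vartheta C}$ and $Ce^{\vartheta C}$, $\vartheta\ge0$, are linearly independent in $L^1$. In particular, the set
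\begin{align*}
B=\{\beta\ge0:p_\beta\in V\}
\end{align*}
has at most two elements. The function $x(\beta)=\ip C{p_\beta}$ is smooth, and for $\beta>0$ its derivative $2\beta\,(\ip{C^2}{p_\beta}-\ip C{p_\beta}^2)$ is positive. For $h\in V^\perp$ and $\varphi\in C^1(\R)$, the test function $\varphi(\ip C\cdot)\ip h\cdot$ vanishes on $V$. By Theorem~\ref{thm:plane}(a) and \eqref{eq:deriv},
\begin{align}
\Eb\,\xi'(\beta)=0\qquad\text{for }\ \xi(\beta)=\varphi(x(\beta))\,\ip h{p_\beta}. \label{eq:xi}
\end{align}

Let $\beta^*\in(0,\infty)\setminus B$, and choose $h\in V^\perp$ such that $\ip h{p_\beta}\ne0$ on a neighborhood of $\beta^*$ in $(0,\infty)$. Every $C^1$ function with compact support in this neighborhood has the form of $\xi$ in \eqref{eq:xi}. The law of $\beta$ therefore has a constant density on each component of $(0,\infty)\setminus B$. On the unbounded component, this density must be zero. In particular, $B$ contains a positive number.

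Suppose that $0\notin B$, and let $\delta$ be the density on the component $(0,\min B)$. Choose $h\in V^\perp$ with $\ip h{p_0}=1$, and choose $\varphi$ with $\varphi(x(0))=1$ and $\varphi=0$ on $[x(\frac12\min B),\infty)$. Then \eqref{eq:xi} reads $-\delta=0$. So in all cases the law of $\beta$ is a multiple of Lebesgue measure on the convex hull of $B$, plus possible atoms in $B$.

If there is an atom at $\beta^*$, then $\beta^*>0$ and $p_{\beta^*}$ interacts. Theorem~\ref{thm:plane}(b) gives $V=\spn\{p_{\beta^*},Cp_{\beta^*}\}$. By linear independence, this space contains no other $p_\beta$. Thus $B=\{\beta^*\}$ and $\beta$ is constant. If there is no atom, $\beta$ is uniformly distributed.

For the last assertion, an intrinsically weighted mean has no reversal, so only the uniform case has to be excluded. In that case $\pi$ has no atoms, and $\tmu$ is not constant because $\bar m=(C(0)+C)\,\Eb\beta$ is not. Corollary~\ref{cor:ratio} completes the proof. \qed

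\end{document}
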